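# Linear Speedup under the Polyak–Łojasiewicz Condition: Tight Round Complexity for Arbitrary Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication limits how far stochastic optimization can be parallelized, and local updates are the usual remedy. We determine, up to absolute constants, how many communication rounds a linear speedup requires for non-convex objectives satisfying the Polyak–Łojasiewicz (PL) condition. Let $p$ machines draw $T$ samples each, let $\kappa$ be the condition number, and let $p$, $T$ and the dimension exceed explicit thresholds. Under bounded variance, the answer is $\Theta(\kappa\log p)$. If the individual losses are also smooth, it is
$$\Theta\Big(1+\frac{\log p}{\log(1+\sqrt T/\kappa)}\Big).$$
The lower bounds need no oracle model. Machines may see their loss functions in full, compute without limit, and send messages of any length polynomial in the dimension. We also determine the round complexity when each machine has time for $T$ gradient evaluations and synchronization is adaptive. The proof hides a chain of pointers in the sampling noise, so that each round reveals at most one pointer.

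## 1 Introduction

We study $p$ machines that cooperate to solve
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_z f(x;z),\tag{1}$$
each using $T$ independent samples of $z$. Fully synchronous stochastic gradient descent (SGD) reaches error $O(1/pT)$ when $F$ is smooth and satisfies the PL condition. This *linear speedup* costs one communication round per update.

Local SGD saves rounds by letting the machines work independently between averaging steps. Stich [18] showed that $O(\sqrt{pT})$ rounds suffice for strongly convex objectives. Haddadpour, Kamani, Mahdavi and Cadambe [5] obtained $O((pT)^{1/3})$ under the PL condition. They asked whether logarithmically many rounds suffice, and they asked for lower bounds.

Upper bounds have since improved. A lower bound for Local SGD would not show where this progress must end, because a machine can do much more with its samples than take gradient steps. It can reuse them, compute Hessians, or solve non-convex subproblems exactly. We therefore ask: *how many rounds does a linear speedup require, whatever the machines do locally?*

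**Table 1.** Rounds for a linear speedup. The first four rows suppress $\kappa$. The last three hold under the conditions of Corollaries 1 and 2.

| Reference | Rounds | Algorithms | Setting |
|---|---|---|---|
| [5] | $O((pT)^{1/3})$ | Local SGD | PL |
| [20] | $O(\log T)$ | Growing batches | PL |
| [17] | $O(p)$ | Local SGD | Strongly convex |
| [21] | $\tilde O(p^{1/3})$ | Accelerated Local SGD | Strongly convex |
| **This paper** | $\Theta(\kappa\log p)$ | All | PL |
| **This paper** | $\Theta\big(1+\frac{\log p}{\log(1+\sqrt T/\kappa)}\big)$ | All | PL, smooth losses |
| **This paper** | $\Theta\big(1+\frac{\log p}{\log(1+T/(\kappa^2\log p))}\big)$ | All first-order, time $T$ | PL, smooth losses |

Our contributions are the following.

- We prove a multi-round lower bound for i.i.d. data with no restriction on local computation (Theorem 1). This is the main result.
- We match it with a first-order method assembled from known techniques (Theorem 2). Thus, for a given number of samples per machine, unlimited local computation saves at most a constant factor in rounds.
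- We determine the round complexity under a time budget, over all adaptive synchronization schedules (Theorem 3).

## 2 Other Related Work

**Local updates.** For strongly convex objectives, Local SGD needs only $\tilde O(p)$ rounds [7], and an increasing averaging period removes the dependence on $T$ [17]. Growing batches give $O(\log T)$ rounds under the PL condition [20]. Variance-reduced local steps appear in [8, 10, 14]. Our algorithm combines these last two ideas with the SARAH estimator [11].

**Oracle lower bounds.** Woodworth et al. [19] determine the convex minimax rate for intermittent communication up to logarithms. Their strongly convex corollary does not force the number of rounds to grow with $p$. Novoselov et al. [13] study convex interpolating problems and raise the PL case as an open direction. Sequential PL lower bounds are proved in [22] for exact gradients and in [9] for stochastic ones. Our objective uses the gated chain of [4] with geometrically shrinking links, as in [22]. Concealing the next link by noise is an idea of [1, 19].

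**Lower bounds without an oracle.** Arjevani and Shamir [2] prove multi-round lower bounds under a structural assumption on the algorithm, and an assumption-free bound for one round. They note that their constructions do not cover randomly partitioned data, and they ask for assumption-free multi-round bounds. One-round bounds for i.i.d. losses appear in [15]. Our argument joins pointer chasing [12] with the hide-and-seek principle [16, 3], which says that short messages carry little information about one biased coordinate among many.

## 3 Distributed Protocols with Local Updates

We consider two models. Both allow randomization and have $R\ge1$ rounds. The output $\hat x$ is a function of the messages and the random coins.

**Sample protocols.** Each machine receives $T$ i.i.d. samples, and with them the entire functions $f(\cdot;z)$. In each round the machines broadcast simultaneously. A message is an arbitrary function of the sender's samples, the earlier messages and the coins. Message lengths are fixed in advance and total at most $B$ bits per machine.

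**Gradient protocols.** The machines share an infinite i.i.d. sequence of samples. A query $(x,i)$ returns $f(x;z_i)$ and $\nabla f(x;z_i)$. In round $r$, each machine makes at most $\tau_r$ sequential queries and then broadcasts everything it knows. The length $\tau_r$ may depend on earlier messages, subject to $\sum_r\tau_r\le T$.

Local SGD is a gradient protocol and, in finite precision, a sample protocol.

**Assumptions.**

**Assumption 1 (Unbiased gradients, bounded variance).** For all $x$, $\mathbb E\nabla f(x;z)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2 (Smoothness and PL).** $F$ is $L$-smooth, $F(0)-F^*\le\Delta$, and $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$. We take $\kappa=L/\mu\ge3$.

**Assumption 3 (Smooth losses).** Every $f(\cdot;z)$ is $L$-smooth.

We speak of *general losses* under Assumptions 1–2 and of *smooth losses* under Assumptions 1–3. The effective condition number for $n$ local samples and the target error are
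$$(\kappa_n,\ \varepsilon_*)=\begin{cases}\big(\kappa,\ \ \kappa\sigma^2/(\mu pT)\big)&\text{for general losses},\\[2pt] \big(\kappa/\sqrt n,\ \ \sigma^2/(\mu pT)\big)&\text{for smooth losses}.\end{cases}$$

**Remark 1.** The first target is the rate in [5], and is the best possible with $pT$ stochastic gradients [9]. The second is the statistical limit of Gaussian mean estimation. The variance condition of [5] allows an extra term proportional to $\|\nabla F\|^2$, so our lower bounds hold under it too.

Our upper bounds repeat the following stage, which takes at most $2J$ rounds.

> **Algorithm 1.** Stage$(x,b,J,\tau)$, with step size $\eta=1/(4L\sqrt\tau)$ and $\theta=1/(1+\mu\eta J\tau)$.
>
> 1. The machines jointly average $b$ fresh gradients at $x$ to obtain $g$.
> 2. For each of $J$ periods:
>    - One machine starts from $(x,g)$ and makes $\tau$ local updates, each with a fresh sample:
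>    $$x_{t+1}=x_t-\eta g_t,\qquad g_{t+1}=g_t+\nabla f(x_{t+1};z)-\nabla f(x_t;z).$$
>    It broadcasts its last point $x'$.
>    - Unless this is the last period, the machines jointly average $J\tau$ fresh differences $\nabla f(x';z)-\nabla f(x;z)$. They add this correction to $g$ and set $x\leftarrow x'$.
> 3. Number the iterates $x_0,\dots,x_{J\tau}$. Return $x_{J\tau}$ with probability $\theta$, and each other iterate with probability $\mu\eta\theta$. The index is drawn in advance, and the stage stops there.

## 4 Round Complexity Analysis

Throughout, $c$ and $C$ denote positive absolute constants. The proofs are in the appendix.

**Theorem 1.** *Consider either class of losses. Let $p\ge2$, $T,R,B\ge1$, and*
$$d\ge C(R+\kappa_T)\log\big(pB(R+\kappa_T)\big).$$
*For every sample protocol there is an instance in the class on which*
$$\mathbb E[F(\hat x)-F^*]\ \ge\ c\,\min\Big\{\Delta,\ \frac{\sigma^2}{\mu T(1+\kappa_T)}\Big\}\Big(1+\frac1{\kappa_T}\Big)^{-CR}.$$

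The number of machines and the message length enter only through the dimension, and only logarithmically.

For the matching upper bound we assume, with $C_0$ a large absolute constant,
$$\Delta\ge\frac{\kappa\sigma^2}{\mu T},\qquad T\ge C_0\kappa\log\frac{pT\mu\Delta}{\sigma^2},\qquad p\ge\begin{cases}C_0&\text{(general losses)},\\ C_0(1+\kappa^2/T)^3&\text{(smooth losses)}.\end{cases}\tag{2}$$
The first condition excludes an initial point that already beats single-machine SGD. The second gives noiseless gradient descent enough steps to reach the target. Put
$$R_{\rm s}=1+\frac{\log p}{\log(1+\sqrt T/\kappa)},\qquad R_{\rm g}=1+\frac{\log p}{\log\big(1+T/(\kappa^2\log p)\big)}.$$

**Theorem 2.** *Under (2), repeated use of Algorithm 1 gives $\mathbb E[F(\hat x)-F^*]\le A\varepsilon_*$ in every dimension, for an absolute constant $A$. The number of rounds is*

- *$O(\kappa\log p)$ for general losses, in either model;*
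- *$O(R_{\rm s})$ for smooth losses, as a sample protocol;*
- *$O(R_{\rm g})$ for smooth losses, as a gradient protocol.*

*Each machine sends $O(d\log(dpT\mu\Delta/\sigma^2))$ bits per round.*

We say that a protocol has a *linear speedup* if its expected error is at most $A\varepsilon_*$ on the whole class.

**Corollary 1.** *Assume (2), and for general losses assume also $p\ge C_0\kappa^3$. Let $B$ be at least the budget used in Theorem 2 and at most a fixed polynomial in $d$. For all large $d$, the least number of rounds with which a sample protocol has a linear speedup is $\Theta(\kappa\log p)$ for general losses and $\Theta(R_{\rm s})$ for smooth losses.*

For smooth losses there is a transition at $T\approx\kappa^2$. Below it, $R_{\rm s}\asymp(\kappa/\sqrt T)\log p$. Above it, a bounded number of rounds suffices exactly when $p$ is at most polynomial in $1+T/\kappa^2$.

**Remark 2.** Each loss in our construction is specified by $\mathrm{poly}(pB(R+\kappa_T))$ bits. Some growth with $B$ is unavoidable, since otherwise the machines could exchange all their data in one round.

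### 4.1 Comparison with existing bounds

For convex smooth losses, a strongly convex empirical risk over randomly split data can be minimized in $\tilde O(1+\sqrt{\kappa/T})$ rounds [8]. There, about $\kappa$ samples per machine make the number of rounds polylogarithmic. Corollary 1 shows that the PL condition requires about $\kappa^2$.

At $\kappa=3$, the smooth losses that we construct are themselves strongly convex. Theorem 1 therefore also gives an assumption-free multi-round bound for convex i.i.d. data, of the kind requested in [2].

The usual chain constructions [1, 19] do not give Theorem 1, because a machine that sees whole loss functions can read off the hidden directions. One might add decoy chains to $F$, but these tend to create stationary points, which the PL condition forbids. We put the decoys in the noise. Each sample contains a random link at every possible address. The links off the true chain have mean zero, so they vanish from $F$. Those on the chain have a bias too small for one machine to decode. The machines can decode a link together, but only once they know its address, which is stored in the previous link.

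## 5 Adaptive Synchronization

A sample protocol may let a different machine spend a constant fraction of its budget in each round. A gradient protocol must divide a total time $T$ among the rounds. The next theorem shows that choosing this division adaptively cannot avoid the resulting cost.

**Theorem 3.** *Consider either class of losses. Let $1\le R\le T$, $n=\lceil T/R\rceil$, and $d\ge C(R+\kappa_n)\log(2pT(R+\kappa_n))$. For every gradient protocol there is an instance in the class on which*
$$\mathbb E[F(\hat x)-F^*]\ \ge\ c\,\min\Big\{\Delta,\ \frac{\sigma^2}{\mu n(1+\kappa_n)}\Big\}\Big(1+\frac1{\kappa_n}\Big)^{-CR}.$$
*For general losses, the factor $1+\kappa_n$ inside the minimum can be omitted.*

**Corollary 2.** *Assume (2). For all large $d$, the least number of rounds with which a gradient protocol has a linear speedup is $\Theta(\kappa\log p)$ for general losses and $\Theta(R_{\rm g})$ for smooth losses.*

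In particular, $R_{\rm g}\asymp\kappa^2\log^2p/T$ when $T\le\kappa^2\log p$. The lower bounds also apply to finding stationary points.

**Corollary 3.** *Consider smooth losses without the PL condition. Let $n=T$ for sample protocols, and $n=\lceil T/R\rceil$ for gradient protocols with $R\le T$. In sufficiently high dimension, every protocol has an instance on which*
$$\mathbb E\|\nabla F(\hat x)\|^2\ge c\min\Big\{\frac{L\Delta}{\sqrt n\,R},\ \frac{\sigma^2}{nR}\Big\}.$$

Thus the term $L\Delta/(\sqrt nR)$ in the upper bound of [14] is necessary when the noise is large.

## 6 Conclusion and Future Work

We have determined the number of rounds needed for a linear speedup under the PL condition. For general losses, no protocol does with fewer than order $\kappa\log p$. For smooth losses, $n$ local samples per round reduce the effective condition number to $\kappa/\sqrt n$, and no local computation reduces it further.

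Several cases remain open. Except for gradient protocols with general losses, our bounds match only when $p$ exceeds a power of the effective condition number. The lower bounds use a dimension at least proportional to the number of rounds. Finally, our upper bounds do not treat variance that grows with $\|\nabla F\|^2$.

# Appendix

**Notation.** Subscripted constants keep their values. Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,1/6]$ and $1$ on $[1/3,\infty)$. Let $\chi(u)=u/\sqrt{1+\|u\|^2}$. This map is 1-Lipschitz and takes values in the unit ball. Its second derivative is bounded independently of the dimension.

## A Proof of Theorem 1

**Addresses.** Let $\mathcal C\subset\{\pm m^{-1/2}\}^m$ be a maximal set with pairwise inner products at most $1/72$. Maximality and Hoeffding's inequality give $H:=|\mathcal C|\ge e^{c_0m}$, with $c_0=1/10368$. Moreover,
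$$\#\{a\in\mathcal C:\langle a,y\rangle\ge1/6\}\le72\qquad\text{whenever }\|y\|\le1.\tag{3}$$
Indeed, the sum of $i$ such codewords has squared norm at least $i^2/36$ and at most $i+i^2/72$.

**Cells.** Write $x=(x_1,\dots,x_N)\in(\mathbb R^m)^N$. Take parameters $\lambda,r_1>0$, $\gamma\in(0,1]$ and $q\in(0,1)$ with $q\le\gamma^2$. Put
$$r_k^2=q^{k-1}r_1^2,\qquad V=\lambda\sum_{k=1}^Nr_k^2.$$
There is one root cell $(1,\circ)$, and a cell $(k,a)$ for each level $2\le k\le N$ and address $a\in\mathcal C$. A cell with content $y=(y_0,y')\in\mathbb R\times\mathbb R^m$ contributes
$$\varphi_{k,a}(x;y)=\frac{r_k^2}{\gamma}\,\psi\big(\langle a,\chi(x_{k-1}/r_{k-1})\rangle\big)\,\big(y_0+\langle y',\chi(\gamma x_k/r_k)\rangle\big).$$
For the root, the factor $\psi$ is replaced by $1$.

**Samples.** An instance is indexed by pointers $v=(v_1,\dots,v_N)\in\mathcal C^N$, with $v_0=\circ$. Let $n=T$ and $\rho=c_2/\sqrt n$, where $c_2^2=c_0/32$.

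A sample $z$ gives each cell a content $z_{k,a}\in\{\pm1\}\times\{\pm m^{-1/2}\}^m$, with all signs independent. The *planted* cell $(k,v_{k-1})$ has mean content $\rho(1,v_k)$. Every other cell is uniform. Define
$$f(x;z)=\lambda\Big[\tfrac12\|x\|^2-\frac1\rho\sum_{k,a}\varphi_{k,a}(x;z_{k,a})\Big].$$
Since $\varphi$ is linear in the content,
$$F(x)=\lambda\Big[\tfrac12\|x\|^2-\sum_k\varphi_{k,v_{k-1}}\big(x;(1,v_k)\big)\Big].$$
Progress at level $k$ is measured by $s_k(x)=\langle v_k,\chi(x_k/r_k)\rangle$. We use the convention $\psi(s_0)=1$.

The first two lemmas describe this instance.

**Lemma 1.** *For an absolute constant $C_1\ge1$,*
$$\|\nabla^2F-\lambda I\|\le C_1\lambda\gamma,\qquad\|\nabla^2f-\lambda I\|\le C_1\lambda\gamma/\rho,\qquad\mathbb E\|\nabla f-\nabla F\|^2\le C\lambda nV.$$

**Lemma 2.**

*(a) $F(0)-F^*\le2V$.*

*(b) $F(x)-F^*\ge c\lambda\sum_{k:\,s_k(x)<1/3}r_k^2$ for all $x$.*

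*(c) If $\gamma=1$, then $F$ satisfies the PL condition with constant $c_1\lambda(1-q)$, for an absolute constant $c_1\in(0,1]$.*

The third lemma limits what a protocol can learn.

**Lemma 3.** *Let $v$ be uniform on $\mathcal C^N$, with $N>R$ and $m\ge C\log(pBN)$. For any sample protocol, with probability at least $1/2$ we have $s_k(\hat x)<1/3$ for all $k>R$.*

We now choose the parameters. Put $c_3=c_2/(2C_1)$ and $C_2=2/(c_1c_3)$.

*Case I: $\kappa_n\ge C_2$.* Take $\gamma=1$, $\lambda=c_3\mu\kappa_n$ and $1-q=1/(c_1c_3\kappa_n)\le1/2$. By Lemma 2(c), $F$ is $\mu$-PL. By Lemma 1, its smoothness is at most $2C_1\lambda\le L$. In the class of smooth losses, each $f$ has smoothness at most $2C_1\lambda/\rho=L$.

*Case II: $\kappa_n<C_2$.* Take $\lambda=2\mu$, $\gamma=c_2\kappa_n/(6C_1C_2)$ and $q=\gamma^2$. Lemma 1 gives $\mu I\preceq\nabla^2F\preceq3\mu I$. In the class of smooth losses it also gives $\|\nabla^2f-2\mu I\|\le L/3$, so each $f$ is $L$-smooth.

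In both cases,
$$\lambda\le C\mu(1+\kappa_n),\qquad\frac1{1-q}\le C(1+\kappa_n),\qquad q\ge(1+1/\kappa_n)^{-C}.\tag{4}$$
Take $N=R+\lceil1/(1-q)\rceil$ and $m=\lceil C\log(pBN)\rceil$, so that $Nm\le d$. On any remaining coordinates, add $\frac\mu2\|\cdot\|^2$ to the loss. Choose $r_1$ so that
$$V=c\min\Big\{\Delta,\frac{\sigma^2}{\mu n(1+\kappa_n)}\Big\}.$$
By Lemmas 1 and 2(a), the instance belongs to the class for every $v$.

On the event of Lemma 3, Lemma 2(b) and $q^{N-R}\le1/e$ give
$$F(\hat x)-F^*\ge c\lambda\sum_{k>R}r_k^2\ge\tfrac c2\,q^RV.$$
The expected error, averaged over $v$, is therefore at least $\frac c4q^RV$. Some $v$ does at least as badly as the average, and (4) completes the proof. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

Suppose $|y_0|\le1$ and $\|y'\|\le1$. Up to absolute constants, the gradients of $\varphi_{k,a}$ in $x_k$ and $x_{k-1}$ are bounded by $r_k$ and $r_k^2/(\gamma r_{k-1})$. Its three Hessian blocks are bounded by $\gamma$, $r_k/r_{k-1}$ and $r_k^2/(\gamma r_{k-1}^2)$. Since $r_k\le\gamma r_{k-1}$, we get
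$$\|\nabla\varphi_{k,a}\|\le Cr_k,\qquad\|\nabla^2\varphi_{k,a}\|\le C\gamma.$$
By (3), at most 72 cells per level have a nonzero derivative at any point. The Hessian of the sum is block tridiagonal, so its norm is at most $C\gamma$. The cells are independent, so the variance is at most $C(\lambda/\rho)^2\sum_kr_k^2\le C\lambda nV$. ∎

### B.2 Proof of Lemma 2

**Step 1: One block.** Let
$$h_k(u)=\tfrac12\|u\|^2-\big(1+\langle v_k,\chi(\gamma u)\rangle\big)/\gamma,\qquad w=\sqrt{1+\gamma^2\|u\|^2}.$$
The Jacobian $D=(\nabla\chi)(\gamma u)$ satisfies $w^{-3}I\preceq D\preceq I$ and $Du=w^{-3}u$. Hence, for every real $\alpha$,
$$\|u-\alpha Dv_k\|=\|D(w^3u-\alpha v_k)\|\ge\|u-\alpha w^{-3}v_k\|.\tag{5}$$

Now $\nabla h_k(u)=u-Dv_k$, and the map $u\mapsto w^3u$ has Jacobian $\succeq I$. So $h_k$ has exactly one critical point. It is $u_k^*=t_*v_k$, where $t_*(1+\gamma^2t_*^2)^{3/2}=1$, which gives $1/2<t_*\le1$. It is the minimizer because $h_k$ is coercive.

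For $\|u\|\le2$, (5) gives $\|\nabla h_k(u)\|\ge w^{-3}\|u-u_k^*\|\ge\|u-u_k^*\|/12$. For $\|u\|>2$, we have $\|\nabla h_k(u)\|\ge\|u\|-1\ge\|u-u_k^*\|/3$. As $h_k$ is $C$-smooth, this proves the second inequality in
$$c\|u-u_k^*\|^2\le h_k(u)-\min h_k\le C\|\nabla h_k(u)\|^2.\tag{6}$$
The first follows because a smooth $\mu'$-PL function exceeds its minimum by at least $\mu'/2$ times the squared distance to its minimizers [6, Theorem 2].

**Step 2: Parts (a) and (b).** With $u_k=x_k/r_k$, we have $F=\lambda\sum_kr_k^2\tilde h_k$, where
$$\tilde h_k=\tfrac12\|u_k\|^2-\psi(s_{k-1})\big(1+\langle v_k,\chi(\gamma u_k)\rangle\big)/\gamma\ \ge\ h_k(u_k).$$
Equality holds when $\psi(s_{k-1})=1$. At $u_k=u_k^*$ we have $s_k>1/\sqrt5>1/3$. Therefore $F^*=\lambda\sum_kr_k^2\min h_k$.

If $s_k<1/3$, then $\|u_k-u_k^*\|\ge1/\sqrt5-1/3$. With (6), this gives (b).

For (a), use $F(0)=-\lambda r_1^2/\gamma$, $\min h_k\ge-1/\gamma-1/2$, and $r_k^2/\gamma\le r_{k-1}^2$ for $k\ge2$.

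**Step 3: Part (c).** When $\gamma=1$, we have $\nabla_{x_l}F=\lambda r_le_l$, where
$$e_l=u_l-\alpha_l\nabla\chi(u_l)v_l,\qquad\alpha_l=\psi(s_{l-1})+q\,\psi'(s_l)(1+s_{l+1})\in[0,C].$$
The second term of $\alpha_l$ is absent for $l=N$.

Let $k$ be the first index with $s_k<1/3$, or $k=N+1$ if there is none. For $l<k$ we have $\alpha_l=1$ and $\tilde h_l=h_l(u_l)$. By (6), $\tilde h_l-\min h_l\le C\|e_l\|^2$. This proves (c) when $k=N+1$.

Otherwise, for $l\ge k$, the bound $\|u_l\|\le\|e_l\|+C$ gives $\tilde h_l-\min h_l\le C(1+\|e_l\|^2)$. We claim that $\|e_k\|\ge1/5$. Note that $\alpha_k\ge1$, and apply (5).

- If $\|u_k\|\le1/2$, then $\|e_k\|\ge(5/4)^{-3/2}-1/2>1/5$.
- If $\|u_k\|>1/2$, the cosine of the angle between $u_k$ and $v_k$ is $s_kw/\|u_k\|<\sqrt5/3$. The distance from $u_k$ to the ray $\mathbb R_+v_k$ is then at least $\frac23\|u_k\|>1/3$.

Consequently,
$$F(x)-F^*\le C\lambda\Big[\sum_lr_l^2\|e_l\|^2+\frac{r_k^2}{1-q}\Big]\le\frac{C\|\nabla F(x)\|^2}{\lambda(1-q)}.\qquad∎$$

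### B.3 Proof of Lemma 3

Condition on the coins, so that the protocol is deterministic. We compare it with an ideal process whose first $r$ rounds depend only on $v_1,\dots,v_r$.

**Step 1: Bounded likelihood ratios.** A machine's dataset consists of independent arrays $Y_{k,a}$, each holding the $n$ contents of one cell. Let $\Lambda_a$ be the density, relative to the uniform law, of an array planted with pointer $a$. Then
$$\mathbb E_{\rm unif}\Lambda_a^2=(1+\rho^2)^{n(m+1)}\le e^{2c_2^2m}\le H^{1/16}.\tag{7}$$
By Markov's inequality, a planted array has $\Lambda_a>H^{1/8}$ with probability at most $H^{-1/16}$. Condition every planted array on the complementary event. This changes the joint law of all the data by at most $pNH^{-1/16}$ in total variation. For the rest of this proof, $\Lambda_a\le2H^{1/8}$ denotes the conditioned density.

Let $P_k$ be the law of one dataset when only levels $1,\dots,k$ are planted and all other cells are uniform. It depends only on $v_1,\dots,v_k$. The real data have law $P_N$.

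**Step 2: An unknown address hides its content.** Put
$$\beta=4^{-B}/H,\qquad t=\sqrt{2\log(1/\beta)},\qquad\delta=4tH^{-1/4}.$$
Fix a set $S$ of datasets, a level $1\le k<N$, and all pointers except $v_k$. We claim that
$$\mathbb E_{v_k}|P_{k+1}(S)-P_k(S)|\le\delta\,\big(P_{k-1}(S)+\beta\big).\tag{8}$$
When $v_k=a$, the difference inside the absolute value equals $\mathbb E_{P_{k-1}}[\mathbf 1_S\,\xi_a]$, where
$$\xi_a=\Lambda_a(Y_{k,v_{k-1}})\big(\Lambda_{v_{k+1}}(Y_{k+1,a})-1\big).$$
The left side of (8) is therefore $\mathbb E_{P_{k-1}}[\mathbf 1_SZ]$, where $Z=H^{-1}\sum_a\pm\xi_a$ for some deterministic signs.

Under $P_{k-1}$, conditionally on $Y_{k,v_{k-1}}$, the $\xi_a$ are independent, centered and bounded by $4H^{1/4}$. Hoeffding's inequality gives $P_{k-1}(Z>u)\le e^{-u^2/(2s^2)}$ with $s=4H^{-1/4}$. Since $t\ge1$,
$$\mathbb E[\mathbf 1_SZ]\le st\,P_{k-1}(S)+\mathbb E(Z-st)_+\le st\,\big(P_{k-1}(S)+\beta\big).$$
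This is (8).

**Step 3: One message.** Fix $v_{<r}$, a set $S$, and a partition of $S$ into at most $2^B$ sets $S_M$. Let $v_{\ge r}$ be uniform, and put $\pi_k=\mathbb EP_k(S)$.

The density bound gives $\pi_r\le2H^{1/8}\pi_{r-1}$. For $k\ge r$, (8) gives $\pi_{k+1}\le\pi_k+\delta(\pi_{k-1}+\beta)$. Our choice of $m$ ensures $N\delta\le1$, so
$$\pi_k\le6H^{1/8}(\pi_{r-1}+\beta)\qquad\text{for all }k\ge r-1.$$
Define $\Gamma=\sum_M|P_N(S_M)-P_r(S_M)|$. Applying (8) to each $S_M$ and summing over $r\le k<N$ yields
$$\mathbb E\,\Gamma\le\epsilon\,\big(P_{r-1}(S)+2^B\beta\big),\qquad\epsilon:=7N\delta H^{1/8}=28NtH^{-1/8}.\tag{9}$$

**Step 4: Coupling the transcripts.** Given the transcript of the first $r$ rounds, let $S_j^r$ be the set of datasets with which machine $j$ would have sent its recorded messages. The transcript occurs exactly when each dataset lies in its own set. Hence, given $v$ and the first $r-1$ rounds, the datasets are independent with laws $P_N(\cdot\mid S_j^{r-1})$.

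In the ideal process, the machines instead generate their round-$r$ messages independently from the laws $P_r(\cdot\mid S_j^{r-1})$. A machine sends a fixed message if its law is undefined. By induction, the first $r$ ideal rounds and $v_{\le r}$ are jointly independent of $v_{>r}$.

Call round $r$ *regular* if, for every $j$,
$$P_N(S_j^r)\ge\tfrac12P_r(S_j^r)\qquad\text{and}\qquad P_N(S_j^r)\ge2^B\beta.\tag{10}$$
Round $0$ is regular. Given $v$, couple the real and ideal messages maximally, one round at a time.

Suppose that the transcripts agree through round $r-1$ and that this round is regular. Write $S=S_j^{r-1}$, and partition it according to machine $j$'s next message $M$. Each of the following events has conditional probability at most $\Gamma/P_N(S)$.

- The real and ideal messages differ. Indeed, $\Gamma/P_N(S)$ bounds the total variation distance between their laws.
- The real message violates the first inequality in (10). Indeed, every such $M$ has $P_N(S_M)\le|P_N(S_M)-P_r(S_M)|$.

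Regularity gives
$$\frac{\Gamma}{P_N(S)}\le\frac{3\Gamma}{P_{r-1}(S)+2^B\beta}.$$
Evaluate the right side on the ideal transcript. There, $v_{\ge r}$ is uniform given $v_{<r}$ and the partition. By (9), its expectation is at most $3\epsilon$.

It remains to consider the second inequality in (10). Fix $v$ and the other machines' real datasets. At most $2^B$ sets $S_j^r$ can then arise, and machine $j$'s dataset lies in the one that does. The inequality therefore fails with probability at most $4^B\beta=1/H$.

Summing over $j$ and $r$, the transcripts differ with probability at most $pR(6\epsilon+1/H)$.

The ideal output is independent of $v_{>R}$. By (3), it has $s_k\ge1/3$ for some $k>R$ with probability at most $72N/H$. The total failure probability is at most
$$pNH^{-1/16}+pR(6\epsilon+1/H)+72N/H.$$
Since $t\le C\sqrt{B+\log H}$, this is below $1/2$ when $m\ge C\log(pBN)$. ∎

## C Proof of Theorem 2

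Write $\mathcal E(x)=\mathbb E[F(x)-F^*]$, $\ell=\log p$ and $\nu=\kappa^2/T$.

**Lemma 4.** *For smooth losses, and also for general losses when $J=\tau=1$, the output $x^+$ of Algorithm 1 satisfies*
$$\mathcal E(x^+)\le\theta\,\mathcal E(x)+(1-\theta)\frac{\sigma^2}{2\mu b},\qquad\theta^{-1}=1+\frac{J\sqrt\tau}{4\kappa}.$$

*Proof.* Run the stage to completion. Let $G_i$ be the sum of $\mathbb E\|g_t\|^2$ over the steps of period $i$, and let $G=\sum_iG_i$.

The error $g_t-\nabla F(x_t)$ is a sum of martingale differences of three kinds.

- The initial batch contributes variance at most $\sigma^2/b$.
- The correction after an earlier period $i$ contributes at most $L^2\mathbb E\|x'-x\|^2/(J\tau)\le L^2\eta^2G_i/J$.
- The local updates of the current period $i$ contribute at most $L^2\eta^2G_i$ in total.

Only the first kind occurs when $J=\tau=1$. Summing over the steps,
$$\sum_{t<J\tau}\mathbb E\|g_t-\nabla F(x_t)\|^2\le\frac{J\tau\sigma^2}b+2\tau L^2\eta^2G=\frac{J\tau\sigma^2}b+\frac G8.$$
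Since $\eta\le1/(2L)$, smoothness of $F$ gives
$$F(x_{t+1})\le F(x_t)-\tfrac\eta2\|\nabla F(x_t)\|^2-\tfrac\eta4\|g_t\|^2+\tfrac\eta2\|g_t-\nabla F(x_t)\|^2.$$
Sum this inequality and apply the PL condition:
$$\mathcal E(x_{J\tau})+\mu\eta\sum_{t<J\tau}\mathcal E(x_t)+\frac{3\eta}{16}G\le\mathcal E(x)+\frac{\eta J\tau\sigma^2}{2b}.\tag{11}$$
Multiplying by $\theta$ proves the lemma. ∎

**Warm start.** One machine runs stages with $J=1$ on its own. Phase $i=0,1,\dots$ uses $b=4^i$, with $\tau=b$ for smooth losses and $\tau=1$ for general losses.

By Lemma 4, phase $0$ reaches error $\sigma^2/\mu$ in $O(\kappa\log(2+\mu\Delta/\sigma^2))$ stages. Each later phase reaches $\sigma^2/(\mu b)$ in $O(1+\kappa/\sqrt\tau)$ stages. It costs $O(b+\kappa\sqrt b)$ queries for smooth losses and $O(\kappa b)$ for general losses.

By (2), $T/4$ queries thus give error $C(1+\nu)\sigma^2/(\mu T)$ and $C\kappa\sigma^2/(\mu T)$, respectively. Both are at most $Cp^2\varepsilon_*$.

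**Main phase.** For general losses take $J=\tau=1$. For smooth losses take $J=\lceil\kappa/\sqrt\tau\rceil$, with $\tau$ chosen below. Run $K=\lceil2\ell/\log(1/\theta)\rceil$ stages with batch sizes
$$b_i=p\,\big\lceil(1-\theta)\,\theta^{(K-i)/2}\,T/8\big\rceil,\qquad i=1,\dots,K.$$
These batches cost each machine at most $K+T/4$ queries. By Lemma 4, the final error is at most
$$C\theta^Kp^2\varepsilon_*+\frac{8\sigma^2}{(1-\theta)\mu pT}\le C\varepsilon_*.$$
Here we used that $1/(1-\theta)$ is at most $5$ for smooth losses and equals $1+4\kappa$ for general losses.

The number of rounds is at most $1+2JK$, and
$$JK\le C\Big(1+\frac{\ell}{\log(1+\sqrt\tau/\kappa)}\Big).\tag{12}$$
In particular, $JK\le C\kappa\ell\le T/16$ by (2). For general losses no further queries are needed. For smooth losses we must still pay for the periods.

*Sample protocols.* Take $\tau=\lfloor T/8\rfloor$, so that (12) is $O(R_{\rm s})$. By (2), $J^2K\le C(1+\nu)\ell\le p/2$. Each period can therefore run on a different machine. The corrections cost each machine at most $JK+J^2K\tau/p\le T/8$ samples. No machine uses more than $T$ samples in total.

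*Gradient protocols.* Define the increasing function
$$\Phi(R)=R\log\big(1+\sqrt{T/R}\,/\kappa\big).$$
We use three elementary facts:
$$\Phi(R_{\rm g}-1)\asymp\ell,\qquad\Phi(sR)\le\sqrt s\,\Phi(R)\ \ (0<s\le1),\qquad R_{\rm g}\le1+\ell+\nu\ell^2.\tag{13}$$
With $y=1/(\nu\ell)$, the first is the estimate $\log(1+\sqrt{y\log(1+y)})\asymp\log(1+y)$. The second follows from concavity of the logarithm. The third follows from $\log(1+y)\ge y/(1+y)$.

Take $\tau=\lfloor sT/R_{\rm g}\rfloor$ for a small absolute constant $s$. By (2) and (13), $\tau\ge1$ and $J\le C(1+\nu)\ell/\sqrt s\le p$. Each period thus takes time at most $4\tau$. By (12) and (13), $JK\le CR_{\rm g}/\sqrt s$. The periods take total time at most $C\sqrt s\,T\le T/4$, and the number of rounds is $O(R_{\rm g})$.

**Finite precision.** Rescale so that $\mu=\sigma=1$. In this paragraph, "polynomial" means polynomial in $dpT\Delta$, a quantity that by (2) is at least each of $d$, $p$, $\kappa$ and $\Delta$; if $\Delta<1$, first rescale once more so that $\mu=\Delta=1$, which makes $\sigma^2\le T$ and $\varepsilon_*$ inverse polynomial.

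Round each transmitted vector, without bias, to a grid of mesh $h$. A rounded gradient average adds a martingale difference of variance at most $dh^2$. A rounded iterate increases $\mathcal E$ by at most $Ldh^2/2$, and the variance of the next correction by at most $L^2dh^2$. An inverse-polynomial mesh therefore adds at most $\varepsilon_*$ to the final error.

After the warm start, (11) bounds the second moments of all transmitted iterates and local averages by a polynomial. If a vector exceeds a sufficiently large polynomial threshold, the protocol returns $0$. By Markov's inequality this adds at most $\varepsilon_*$ to the error. The stated number of bits follows. ∎

## D Proof of Theorem 3

Add a synchronization at every multiple of $n$ time steps. The protocol now has at most $2R$ rounds, each with at most $n$ queries per machine. Use the instance of Appendix A with this $n$, with $2R$ in place of $R$, and with $m=\lceil C\log(2pTN)\rceil$. Only Lemma 3 needs replacing.

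Generate each sample by filling all cells uniformly and then overwriting the planted cells. Say that $x$ *reaches* level $k$ if $s_k(x)>1/6$. Consider a simulated run in which round $r$ is answered with only the planted cells of levels $1,\dots,r$ overwritten. If a query in round $r$ reaches no level $k\ge r$, its real and simulated answers agree.

Condition on the coins, the uniform contents, $v_{<r}$, and the planted contents of levels below $r$. These determine the simulation before round $r$. During round $r$, a machine's queries depend on $v_{\ge r}$ only through at most $n$ independent planted contents of level $r$.

If those contents were uniform, (3) would bound the probability that the machine reaches a level $k\ge r$ by $72nN/H$. By Cauchy–Schwarz and (7), the actual probability is at most $(72nNH^{-15/16})^{1/2}$.

A union bound over machines and rounds shows that the two runs agree with probability at least $3/4$. The simulated output is independent of $v_{>2R}$, so it reaches a level above $2R$ with probability at most $72N/H\le1/4$. This replaces Lemma 3 and proves the first claim.

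**General losses.** The extra factor is bounded in Case II, so consider Case I. Put
$$W_k=\sum_{l\ge k}r_l^2\psi(s_l),\qquad\omega_k=1-\psi(W_k/r_k^2).$$
Keep $F$, and replace the loss by
$$\tilde f(x;z)=F(x)-\lambda\sum_k\omega_k(x)\,\varphi_{k,v_{k-1}}\big(x;\ z_{k,v_{k-1}}/\rho-(1,v_k)\big).$$
Its mean is $F$.

Suppose $x$ reaches no level $k\ge r$. Then $\psi(s_k)$ and its gradient vanish for all $k\ge r$. Hence $\omega_r=1$ and $\nabla\omega_r=0$, and the explicit occurrences of $v_r$ cancel. The value and gradient of $\tilde f$ at $x$ are given by a formula involving only $v_{<r}$ and the planted contents of levels at most $r$. Using this formula for the simulated answers, the preceding argument applies unchanged.

To bound the variance, note that $\psi'^2\le C\psi$, because $\psi\ge0$ has a bounded second derivative. Thus $\|\nabla W_k\|^2\le CW_k$ and $\|\nabla\omega_k\|\le C/r_k$. The $k$th summand therefore has squared gradient at most $Cr_k^2\psi(s_{k-1})/\rho^2$. This gradient is zero unless $W_k<r_k^2/3$. If $k_0$ is the first index with that property, then
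$$\sum_{k\ge k_0}r_k^2\psi(s_{k-1})\le r_{k_0}^2+W_{k_0}\le2r_1^2.$$
The summands are independent and centered, so the variance is at most
$$C\lambda^2nr_1^2\le C\lambda(1-q)nV\le C\mu nV.$$
We may therefore take $V=c\min\{\Delta,\sigma^2/(\mu n)\}$. ∎

## E Proof of the corollaries

The upper bounds are Theorem 2.

**Corollary 1.** The conditions on $p$ and $\Delta$ make the minimum in Theorem 1 at least $cp^{1/3}\varepsilon_*$. For $C_0$ large, a linear speedup therefore forces $R\log(1+1/\kappa_T)\ge c\log p$. Together with $R\ge1$, this gives both bounds.

**Corollary 2.** For general losses we may assume $R\le T$, since $T\ge\kappa\log p$. Apply Theorem 3 with $R'=\max\{R,\lceil\kappa\rceil\}$. The error is at least $cp\,\varepsilon_*e^{-CR'/\kappa}$, so $R'\ge c\kappa\log p$. For $C_0$ large this exceeds $\lceil\kappa\rceil$, and hence $R=R'$.

For smooth losses we may assume $R\le R_{\rm g}$. By (2) and (13), $R\le T$ and $1+\kappa_n\le C(1+\nu)\ell\le\sqrt p$. Theorem 3 gives error at least $c\sqrt p\,\varepsilon_*e^{-C\Phi(R)}$. A linear speedup thus requires $\Phi(R)\ge c\ell$. By (13) and $R\ge1$, this implies $R\ge cR_{\rm g}$.

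**Corollary 3.** Apply Theorem 1 or Theorem 3 with $\mu=L/(3\sqrt nR)$, so that $\kappa_n=3R$. Then use $\|\nabla F\|^2\ge2\mu(F-F^*)$. ∎
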